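# Rate-Adaptive Variable-Length Encryption of Memoryless Sources: Optimal Redundancy, Leakage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless variable-length encryption of a finite-alphabet memoryless source with a memoryless key of larger entropy, when neither distribution is known. The universal ciphers of Oohama and Santoso have exponentially small leakage, but their rate is fixed in advance. We ask what must leak if the rate is to approach the entropy of whichever source is present. We show that a bound $\delta_n$ on the mutual information can be met for every such source, at all large block lengths $n$, if and only if $n\delta_n\to\infty$. We also find the optimal redundancy to leading order, in the sense of upper limits. For a constant bound of $\delta$ nats it is $\sqrt{nV}\,\Gamma(\delta)$, where $V$ is the varentropy and $\Gamma$ is given by a Gaussian variational problem. The converse holds for almost every source. For $\delta_n\to0$ with $n\delta_n\to\infty$ it is $\sqrt{\kappa nV/\delta_n}$, where $\kappa=3.787\ldots$ comes from the first zero of the Airy function. Here the converse holds outside a meagre set of sources. If the ciphertext length may not depend on the key, a constant bound can be met if and only if it exceeds one bit.

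## I. Introduction

A universal lossless code compresses a source to its entropy without knowing its distribution. It can do so because the codeword length follows the data. Encryption leaves this length visible, so the same feature informs an eavesdropper. The information-theoretic study of encryption goes back to Shannon [1]. Kelsey [2] drew attention to leakage through compressed lengths. Ho et al. [3] showed that compression may be of no use when both perfect secrecy and error-free decoding are required.

Oohama and Santoso [4] formulated variable-length source encryption with a memoryless key and a bound on the mutual information; the fixed-length case is treated in [5]. For each rate $R$ they constructed a cipher sequence whose leakage decays exponentially whenever $H(X)<R<H(K)$. Its rate tends to $R$, so reaching $H(X)$ requires knowing $H(X)$.

In this paper we remove the parameter $R$. We ask how little a single cipher sequence can leak if its rate tends to $H(X)$ for every source with $H(X)<H(K)$, and what redundancy it must pay. To our knowledge this question has not been considered.

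Hiding a length by random padding is a known idea. Degabriele [6] studied Gaussian padding, and Blocki, Lee and Yepes Garcia [7] used padding to make compression differentially private. Reed and Reiter [8] optimized padding for a known distribution of object sizes. Merhav [9] treated universal encryption under maximal leakage normalized by $n$. Blurring the length also appears in universal quantum compression [10]. These works do not give the optimal redundancy of a universal cipher under unnormalized mutual information.

Our results, all for finite-alphabet memoryless sources and keys, are as follows.

1. Rate adaptation is compatible with a leakage bound $\delta_n$ exactly when $n\delta_n\to\infty$. The exponential decay in [4] therefore cannot be kept for all sources.
2. For constant $\delta$, one cipher sequence attains redundancy $\sqrt{nV}\,\Gamma(\delta)+o(\sqrt n)$ whenever $H(X)<H(K)$. The coefficient, taken as an upper limit, can be improved only on a null set of sources.
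3. For $\delta_n\to0$ with $n\delta_n\to\infty$, the corresponding redundancy is $\sqrt{\kappa nV/\delta_n}$. It can be improved only on a meagre set, although this set need not be null.
4. If the length is a function of the plaintext alone, as in the construction of [4], a constant bound is attainable exactly when it exceeds one bit.

Our cipher uses the index of the key within its type class, following Elias [11]. The almost-everywhere form of the first converse is modeled on Rissanen's theorem [12]. The second converse combines a relation between Fisher information and mutual information, of the kind found by Barnes and Özgür [13], with the integration by parts behind the van Trees inequality [14]. The extremal problem solved by the Airy function is known from quantum mechanics; see Brunetti and Fredenhagen [15].

## II. Rate-Adaptive Secure Source Coding

### A. Preliminaries

*Source and Key:* Let $\mathcal X$ have $d\ge2$ elements. The plaintext $\mathbf X$ and the key $\mathbf K$ are independent, with laws $p^n$ and $q^n$ on $\mathcal X^n$. The entropy $H(p)$ and the varentropy $V(p)$ are the mean and the variance of $-\log p(X_1)$.

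Let $\mathcal P^\circ$ be the set of nonuniform distributions with full support. On this set $V>0$. "Almost every" refers to Lebesgue measure on the simplex. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, no nonempty open subset of $\mathcal P^\circ$ is meagre.

*Types:* We write $P_{\mathbf x}$ for the type of $\mathbf x$, $T_P$ for a type class, and $\hat P=P_{\mathbf X}$. Thus $H(\hat P)$ is the empirical entropy. There are at most $(n+1)^d$ types. The standard type bounds [16] and Hoeffding's inequality give, in the maximum norm,
$$
(n+1)^{-d}2^{nH(P)}\le|T_P|\le2^{nH(P)},\qquad \Pr\{\|\hat P-p\|>s\}\le2d\,e^{-2ns^2}.\tag{1}
$$

*Other Notation:* The logarithm $\log$ has base 2, and lengths and $H$ are in bits. **Mutual information $I$, divergence $D$ and differential entropy $h$ are in nats.** We put $y^\pm=\max\{\pm y,0\}$. The symbol $\Rightarrow$ denotes convergence in law, and $G$ is a standard normal variable.

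We use the Donsker–Varadhan formula [17],
$$
D(\mu\|\nu)=\sup_F\Big\{\int F\,d\mu-\ln\int e^F d\nu\Big\},
$$
in which bounded Lipschitz functions $F$ suffice. It shows that $D$ is weakly lower semicontinuous. Applied to the law of $A$ given $B$, it yields
$$
I(A;B)\ge \mathrm E\,F(A,B)-\mathrm E\ln\int e^{F(a,B)}P_A(da)\tag{2}
$$
whenever both terms on the right are finite.

### B. Basic System Description

We use the system of [4]. A cipher is a map $\Phi^{(n)}$ from $\mathcal X^n\times\mathcal X^n$ to finite binary strings such that $\Phi^{(n)}(\mathbf k,\cdot)$ is injective for every key $\mathbf k$. The adversary sees $C=\Phi^{(n)}(\mathbf K,\mathbf X)$, whose length is denoted by $L$. The redundancy and the leakage are
$$
\rho_n(p,q)=\mathrm EL-nH(p),\qquad \Delta_n(p,q)=I(C;\mathbf X).
$$
Both are continuous in $p$. The leakage is that to an adversary who knows $(p,q)$.

### C. Average Codeword Length

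Let $N=L-nH(\hat P)$. The following proposition, proved in Appendix A, says that $N$ is essentially nonnegative for every cipher.

**Proposition 1.** Uniformly over ciphers and over $(p,q)$,
$$
\mathrm EN^-=O(\log n),\qquad \mathrm EN^+=\rho_n+O(\log n).\tag{3}
$$
Uniformly for $p$ in a compact subset of $\mathcal P^\circ$,
$$
\mathrm E[L-nH(p)]^-=O(\sqrt n).\tag{4}
$$
In particular, if $p\in\mathcal P^\circ$ and $\rho_n=o(n)$, then $L/n\to H(p)$ in probability.

### D. Problem Set Up

**Definition 1.** A positive sequence $(\delta_n)$ is *universally admissible* if there is one cipher sequence such that, for every $(p,q)$ with $H(p)<H(q)$,
$$
\rho_n(p,q)=o(n),\qquad \Delta_n(p,q)\le\delta_n\quad\text{for all }n\ge n_0(p,q).
$$

We determine the redundancy in two regimes:

- **(C)** $\delta_n=\delta\in(0,\infty)$ is constant.
- **(V)** $\delta_n\to0$ and $n\delta_n\to\infty$.

## III. Main Results

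For $\delta>0$ define
$$
\Gamma(\delta)=\inf\{\mathrm EZ:\ Z\ge0,\ Z\text{ independent of }G,\ I(G;G+Z)\le\delta\}.
$$
Here $G$ represents the fluctuation of the compressed length, and $Z$ the padding that hides it. Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$
\kappa=(2\zeta/3)^3=3.787\ldots.
$$

**Property 1.** The function $\Gamma$ is nonincreasing, convex and continuous on $(0,\infty)$. Moreover,
$$
\frac{2\pi}{e(e^{2\delta}-1)}\le\Gamma(\delta)^2\le\frac\kappa\delta,\qquad \lim_{\delta\to0}\delta\,\Gamma(\delta)^2=\kappa .
$$

The proof is in Appendix E.

**Theorem 1 (Direct Coding Theorem).** In either regime there is a cipher sequence, depending only on $\mathcal X$ and $(\delta_n)$, with the following property. For every $(p,q)$ with $H(p)<H(q)$, we have $\Delta_n\le\delta_n$ for all large $n$, and
$$
\limsup_{n\to\infty}\frac{\rho_n}{\sqrt n}\le\sqrt{V(p)}\,\Gamma(\delta)\quad\text{in (C)},
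$$
$$
\limsup_{n\to\infty}\frac{\rho_n}{\sqrt{n/\delta_n}}\le\sqrt{\kappa V(p)}\quad\text{in (V)}.
$$

The two converses below hold even if the cipher is designed for a known $q$.

**Theorem 2 (Converse for Constant Leakage).** Fix $q$, $\delta>0$ and any cipher sequence. For almost every $p$,
$$
\limsup_{n\to\infty}\Delta_n\le\delta\quad\text{implies}\quad\limsup_{n\to\infty}\frac{\rho_n}{\sqrt n}\ge\sqrt{V(p)}\,\Gamma(\delta).
$$

**Theorem 3 (Converse for Vanishing Leakage).** Fix $q$, a sequence $(\delta_n)$ in regime (V), and any cipher sequence. For all $p\in\mathcal P^\circ$ outside a meagre set,
$$
\limsup_{n\to\infty}\frac{\Delta_n}{\delta_n}\le1\quad\text{implies}\quad\limsup_{n\to\infty}\frac{\rho_n}{\sqrt{n/\delta_n}}\ge\sqrt{\kappa V(p)}.
$$

For example, leakage $n^{-\alpha}$ with $0<\alpha<1$ costs a universal cipher redundancy of order $n^{(1+\alpha)/2}$. For a known source, $O(\sqrt{n\log n})$ suffices (Remark 1). In Theorem 3, "meagre" cannot be replaced by "null" (Remark 2).

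**Theorem 4 (Leakage Threshold).** A positive sequence $(\delta_n)$ is universally admissible if and only if $n\delta_n\to\infty$.

Moreover, fix $q$ and suppose that a cipher sequence has $\rho_n=o(n)$ at every $p$ in an open set $\mathcal O\subseteq\mathcal P^\circ$. Then $\limsup_n n\Delta_n=\infty$ for all $p\in\mathcal O$ outside a meagre set.

**Theorem 5 (Key-Independent Lengths).** Restrict Definition 1 to ciphers for which $|\Phi^{(n)}(\mathbf k,\mathbf x)|$ does not depend on $\mathbf k$. Then a constant $\delta$ is universally admissible if and only if $\delta>\ln2$.

The optimal rate in [4] does not depend on $\delta$. By Theorem 5, this independence fails for rate-adaptive ciphers unless the key is allowed to influence the length.

## IV. Proofs of Theorems 1–5

### A. Proof of Theorem 1

We first reduce the design of a cipher to the design of its length. Put $b_n=\lceil d\log(n+1)\rceil$. A *length rule* is a sequence of channels $W_n(\ell|P)$ from types to integers, supported on
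$$
nH(P)+b_n\le\ell\le nH(P)+n\epsilon_n
$$
for some $\epsilon_n\to0$. Let $\tilde L$ be the output of $W_n$ on input $\hat P$.

**Proposition 2.** For every length rule there is a cipher sequence such that, for each $\gamma>0$ and uniformly over $H(q)\ge H(p)+\gamma$,
$$
\Delta_n=I(\hat P;\tilde L)+O(n^22^{-\sqrt n}),\qquad \mathrm EL=\mathrm E\tilde L+O(n^22^{-\sqrt n}).
$$
If the rule is deterministic, the length does not depend on the key.

*Proof:* List $\mathcal X^n$ in order of nondecreasing empirical entropy. Let $r(\mathbf x)$ be the position of $\mathbf x$, counted from 0. By (1), $r(\mathbf x)<2^{nH(P_{\mathbf x})+b_n}$.

Put $M=2^{\lceil\sqrt n\rceil}$. Rounding the probabilities of $W_n(\cdot|P)$ to multiples of $1/M$ gives a map $\ell(P,\cdot)$ from $\{0,\dots,M-1\}$ into the support of $W_n(\cdot|P)$. It sends the uniform law to within total variation $O(n/M)$ of $W_n(\cdot|P)$. The cipher has three steps.

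1. *Key Processing:* Let $i$ be the position of $\mathbf k$ in its type class, counted from 0. Write $i=i_0+Mi_1$ with $0\le i_0<M$.
2. *Encryption:* With $\ell=\ell(P_{\mathbf x},i_0)$, send the $\ell$-bit expansion of $(r(\mathbf x)+i_1)\bmod2^\ell$.
3. *Decryption:* Read $\ell$ from the length and subtract $i_1$ modulo $2^\ell$. This returns $r(\mathbf x)$, because $r(\mathbf x)<2^\ell$.

Let $\tilde C$ consist of $\tilde L$ fresh uniform bits, so that $I(\mathbf X;\tilde C)=I(\hat P;\tilde L)$. Condition on $\mathbf X=\mathbf x$ and on the type $Q$ of the key, and put $m=\lfloor nH(P_{\mathbf x})+n\epsilon_n\rfloor$. Then $i$ is uniform on $|T_Q|$ consecutive integers. Hence $i\bmod M2^m$ is within total variation $M2^m/|T_Q|$ of uniform. If it were exactly uniform, $i_0$ and $i_1\bmod2^m$ would be independent and uniform, and the ciphertext would be uniform given its length.

By (1) and the uniform continuity of $H$, we have $H(Q)\ge H(\hat P)+\gamma/2$ except with exponentially small probability. On that event $M2^m/|T_Q|$ is exponentially small. Thus $(\mathbf X,C)$ and $(\mathbf X,\tilde C)$ are within total variation $O(n2^{-\sqrt n})$. They take $2^{O(n)}$ values and have lengths $O(n)$. The estimate for the mean length follows, and the usual continuity bound for entropy gives the estimate for the leakage. ∎

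*Choice of the Padding:* Let $\mathcal U$ be the set of nonnegative $C^1$ functions $u$ on $\mathbb R$ with compact support in $(0,\infty)$ and $\int u^2=1$. The next two lemmas are proved in Appendices E and B.

**Lemma 1.** Let $\delta,\varepsilon>0$.

a) There is a bounded $Z\ge0$, independent of $G$, with $I(G;G+Z)<\delta$ and $\mathrm EZ<\Gamma(\delta)+\varepsilon$.

b) There is $u\in\mathcal U$ with $2\int u'^2<1$ and $\int zu(z)^2dz<\sqrt\kappa+\varepsilon$.

**Lemma 2.** Let $Z$ have density $u^2$ with $u\in\mathcal U$, and let $0<t_n\to0$. Let $(\alpha_n,\beta_n)$ be finitely valued and independent of $Z$, with bounded eighth moments. Suppose that $|t_n\beta_n|\le1/2$ and $(\alpha_n,\beta_n)\Rightarrow(\alpha,0)$. Then
$$
\limsup_{n\to\infty}\ t_n^{-2}\,I\big(\alpha_n,\beta_n;\ t_n\alpha_n+(1+t_n\beta_n)Z\big)\le2\,\mathrm E[\alpha^2]\int u'^2 .
$$

In regime (C), put $t_n=1$ and take $Z$ from Lemma 1 a). In regime (V), put $t_n=\sqrt{\delta_n}$ and let $Z$ have the density $u^2$ from Lemma 1 b). With $Z$ independent of $\mathbf X$ and $\sigma_n(P)=\max\{\sqrt{V(P)},n^{-1/4}\}$, set
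$$
\tilde L=b_n+\big\lceil nH(\hat P)+\sqrt n\,\sigma_n(\hat P)Z/t_n\big\rceil .\tag{5}
$$
This is a length rule, since $Z$ and $V$ are bounded and $\sqrt n/t_n=o(n)$. We use the cipher given by Proposition 2.

Let $\mathcal K_j$ be the set of pairs $(p,q)$ for which $H(q)\ge H(p)+1/j$, all nonzero $p(x)$ are at least $1/j$, and $V(p)\notin(0,1/j)$. These sets increase to $\{H(p)<H(q)\}$.

*Evaluation of the Average Codeword Length:* Concavity gives $\mathrm EH(\hat P)\le H(p)$. Since $V$ is continuous on the simplex, $\mathrm E\sigma_n(\hat P)\to\sqrt{V(p)}$ uniformly. Hence, uniformly on $\mathcal K_j$,
$$
t_n\rho_n/\sqrt n\le\sqrt{V(p)}\,\mathrm EZ+o(1).\tag{6}
$$

*Evaluation of the Mutual Information:* To obtain a uniform bound, we let $(p,q)\in\mathcal K_j$ vary with $n$. By passing to subsequences, we may treat $V(p)\ge1/j$ and $V(p)=0$ separately. Define
$$
\alpha_n=\frac{\sqrt n\,[H(\hat P)-H(p)]}{\sigma_n(p)},\qquad S_n=\frac{\sigma_n(\hat P)}{\sigma_n(p)},\qquad Y_n=t_n\alpha_n+S_nZ .
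$$
Let $\mathcal E_n$ be the event $\|\hat P-p\|\le n^{-2/5}$. Then
$$
I(\hat P;\tilde L)\overset{(a)}\le I(\hat P;\tilde L\mid\mathcal E_n)+o(1/n)\overset{(b)}\le I(\hat P;Y_n\mid\mathcal E_n)+o(1/n).\tag{7}
$$
Step (a) uses the chain rule, the bound on the number of types, and $\Pr(\mathcal E_n^c)\le2de^{-2n^{1/5}}$. Step (b) holds because $\tilde L$ is a function of $Y_n$. From now on we condition on $\mathcal E_n$.

Suppose that $V(p)\ge1/j$. On the face of the simplex containing $p$, the functions $H$ and $\sqrt V$ have uniformly bounded first and second derivatives near $p$. Therefore
$$
|\alpha_n|+\sqrt n\,|S_n-1|=O(\sqrt n\,\|\hat P-p\|).
$$
By (1), each moment of the right side is bounded. Taylor's formula and the Lindeberg central limit theorem give $\alpha_n\Rightarrow G$.

Suppose that $V(p)=0$. Then $p$ is uniform on its support, so $H(p)-H(\hat P)$ and $V(\hat P)$ are $O(n^{-4/5})$. Hence $S_n=1$ for large $n$, and $\alpha_n=O(n^{-1/20})$.

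In both cases $S_n\to1$ uniformly and $\alpha_n\Rightarrow\alpha$, where $\alpha$ is $G$ or $0$.

In regime (C), the finiteness of $I(G;G+Z)$ implies that $Z$ has a density and that $h(Z)$ is finite. We have $Y_n\Rightarrow\alpha+Z$ with convergence of second moments. Since
$$
h(Y)=\tfrac12\ln2\pi+\tfrac12\mathrm EY^2-D(P_Y\|P_G),
$$
lower semicontinuity of $D$ gives $\limsup h(Y_n)\le h(\alpha+Z)$. Thus
$$
\limsup_n I(\hat P;Y_n\mid\mathcal E_n)=\limsup_n\,[h(Y_n)-\mathrm E\ln S_n-h(Z)]\le I(G;G+Z)<\delta .
$$

In regime (V), put $\beta_n=(S_n-1)/t_n$. All its moments tend to zero, because $nt_n^2\to\infty$. Lemma 2 gives
$$
\limsup_n\ \delta_n^{-1}I(\hat P;Y_n\mid\mathcal E_n)\le2\int u'^2<1 .
$$
By (7) and Proposition 2, in either regime $\Delta_n\le\delta_n$ throughout $\mathcal K_j$ for all large $n$.

*Completion of the Proof:* Carry out the construction with $\varepsilon=1/j$. Choose increasing integers $n_j$ such that, on $\mathcal K_j$ and for $n\ge n_j$, the $j$th cipher has $\Delta_n\le\delta_n$ and an error term in (6) of at most $1/j$. Use the $j$th cipher for $n_j\le n<n_{j+1}$. Every pair with $H(p)<H(q)$ lies in $\mathcal K_j$ for all large $j$, and the theorem follows. ∎

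### B. Proof of Theorem 2

We show that, on average over sources, every cipher behaves like additive padding. Let $\Theta$ be uniform on a compact set $A\subset\mathcal P^\circ$ of positive measure. Given $\Theta=p$, draw $\mathbf X$ from $p^n$. Put
$$
G_n=\frac{\sqrt n\,[H(\hat P)-H(\Theta)]}{\sqrt{V(\Theta)}} .
$$
The next lemma is a form of the Bernstein–von Mises theorem. It is proved in Appendix C.

**Lemma 3.** For every bounded continuous $g$, $\ \mathrm E[g(G_n)\mid\hat P]\to\mathrm Eg(G)$ in $L^1$.

*Proof of Theorem 2:* Suppose that the implication fails on a set of positive measure. By countable additivity, inner regularity and the continuity of $\Gamma$, there are $\delta'>\delta$, $r<\Gamma(\delta')$, $n_0$ and a set $A$ as above such that
$$
\Delta_n(p,q)\le\delta',\qquad\rho_n(p,q)\le r\sqrt{nV(p)}\qquad(p\in A,\ n\ge n_0).\tag{8}
$$

Put $Z_n=N/\sqrt{nV(\Theta)}$. By (3) and (8), $\mathrm EZ_n^-\to0$ and $\limsup\mathrm EZ_n^+\le r$. Along a subsequence, therefore, $(G_n,Z_n)\Rightarrow(G,Z)$ with $Z\ge0$ and $\mathrm EZ\le r$.

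We claim that $G$ and $Z$ are independent. The variable $Z_n'=N/(\sqrt n\,\sigma_n(\hat P))$ is a function of $(\hat P,L)$, and $Z_n'-Z_n\to0$ in probability. Since the cipher does not depend on $p$, we have the Markov chain $\Theta\to\hat P\to L$. For bounded continuous $g$ and $g_1$, Lemma 3 then gives
$$
\mathrm E[g(G_n)g_1(Z_n')]=\mathrm E\big[\mathrm E[g(G_n)\mid\hat P]\,g_1(Z_n')\big]\to\mathrm Eg(G)\,\mathrm Eg_1(Z).
$$
This proves the claim.

Put $Y_n=G_n+Z_n$ and $Y=G+Z$. Let $\mu_{n,p}$ be the law of $G_n$ given $\Theta=p$. For bounded Lipschitz $F$,
$$
\delta'\overset{(a)}\ge I(G_n;Y_n\mid\Theta)\overset{(b)}\ge\mathrm EF(G_n,Y_n)-\mathrm E\ln\int e^{F(x,Y_n)}\mu_{n,\Theta}(dx).
$$
Step (a) follows from (8) and data processing, since $Y_n$ is a function of $(\Theta,L)$. Step (b) follows from (2).

For each $p\in A$, the law $\mu_{n,p}$ tends to the standard normal law. The functions $e^{F(\cdot,y)}$ are uniformly bounded and uniformly Lipschitz, so their integrals converge uniformly in $y$. Let $G'$ be a standard normal variable independent of $Y$. Passing to the limit and using Jensen's inequality, we obtain
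$$
\delta'\ge\mathrm EF(G,Y)-\ln\mathrm Ee^{F(G',Y)} .
$$
The supremum over $F$ gives $I(G;G+Z)\le\delta'$. Hence $\Gamma(\delta')\le\mathrm EZ\le r$, a contradiction. ∎

### C. Proof of Theorem 3

When the leakage vanishes, a weak limit loses too much. We use instead an inequality at finite $n$.

An *entropy arc* is a curve $(p_\theta)_{0\le\theta\le\theta_1}$ in $\mathcal P^\circ$, with $\theta_1>0$, that solves
$$
\frac{d}{d\theta}p_\theta(x)=p_\theta(x)\xi_\theta(x),\qquad\xi_\theta(x)=\frac{-\log p_\theta(x)-H(p_\theta)}{v_\theta},\qquad v_\theta=\sqrt{V(p_\theta)} .
$$
The vector field is smooth and tangent to the simplex, so every nonempty open subset of $\mathcal P^\circ$ contains such an arc. Under $p_\theta$, the function $\xi_\theta$ has mean 0 and variance 1. Also $\frac d{d\theta}H(p_\theta)=v_\theta$. We write $\langle\cdot\rangle$ for the average over $\theta\in[0,\theta_1]$.

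**Proposition 3.** Fix an entropy arc and a $C^1$ function $\psi$ whose derivative has compact support. There is a constant $c$ such that, for all $n$, all $q$, all ciphers and all $0<t\le1$,
$$
\frac{\langle\Delta_n\rangle}{t^2}\ge\Big\langle\mathrm E_\theta\big[\psi'(Y)-\tfrac12\psi(Y)^2\big]\Big\rangle-\frac c{t\sqrt n},\qquad Y=\frac{t\,[L-nH(p_\theta)]}{\sqrt n\,v_\theta}.\tag{9}
$$

*Proof:* Let $\Xi=\sum_{i=1}^n\xi_\theta(X_i)$. The functions $\xi_\theta$ are uniformly bounded, so $\ln\mathrm E_\theta e^{s\Xi}=n(s^2/2+O(|s|^3))$ for bounded $s$. Apply (2) to $(\mathbf X,L)$ with $F=t\psi(Y)\Xi/\sqrt n$. This gives
$$
\Delta_n(p_\theta,q)\ge\frac t{\sqrt n}\mathrm E_\theta[\Xi\psi(Y)]-\frac{t^2}2\mathrm E_\theta[\psi(Y)^2]-O\Big(\frac{t^3}{\sqrt n}\Big).\tag{10}
$$
The cipher does not depend on $\theta$. Differentiating a finite sum, we get
$$
\frac d{d\theta}\mathrm E_\theta\psi(Y)=\mathrm E_\theta[\Xi\psi(Y)]-t\sqrt n\,\mathrm E_\theta\psi'(Y)-\frac{v_\theta'}{v_\theta}\mathrm E_\theta[Y\psi'(Y)].
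$$
Both $\psi(y)$ and $y\psi'(y)$ are bounded. Integration over $\theta$ therefore yields
$$
\langle\mathrm E_\theta[\Xi\psi(Y)]\rangle=t\sqrt n\,\langle\mathrm E_\theta\psi'(Y)\rangle+O(1).
$$
Substituting this into the average of (10) proves (9). ∎

The Airy function supplies the right $\psi$. The next lemma is proved in Appendix D.

**Lemma 4.** For every $\varepsilon>0$ there are a constant $B$ and a $C^1$ function $\psi$ with compactly supported derivative such that
$$
\psi'(y)-\tfrac12\psi(y)^2\ge2(\zeta-\varepsilon)-2y-By^-\qquad(y\in\mathbb R).
$$

*Proof of Theorem 3:* Put $\lambda=(2\zeta/3)^{-1/2}$, so that $\sqrt\kappa=\lambda^{-3}$. Let $t_n=\lambda\sqrt{\delta_n}$ and
$$
\Lambda_n(p)=\frac{\Delta_n(p,q)}{t_n^2}+\frac{2t_n\,\rho_n(p,q)}{\sqrt{nV(p)}} .
$$
Use (9) with $t=t_n$ and the function of Lemma 4. We have $\mathrm E_\theta Y=t_n\rho_n/(\sqrt n\,v_\theta)$, and $\mathrm E_\theta Y^-=O(t_n)$ by (4). Since $t_n\to0$, $t_n\sqrt n\to\infty$ and $\varepsilon$ is arbitrary,
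$$
\liminf_{n\to\infty}\,\langle\Lambda_n\rangle\ge2\zeta
$$
on every entropy arc. The relatively closed sets
$$
\{p\in\mathcal P^\circ:\ \Lambda_n(p)\le2\zeta-1/j\ \text{ for all }n\ge j\}
$$
thus contain no arc, and so they are nowhere dense.

If the implication of the theorem fails at $p$, then
$$
\limsup_n\Lambda_n(p)<\lambda^{-2}+2\lambda\sqrt\kappa=3\lambda^{-2}=2\zeta .
$$
Hence $p$ lies in one of these sets. ∎

### D. Proof of Theorem 4

If $n\delta_n\to\infty$, apply Theorem 1 to $\min\{\delta_n,n^{-1/2}\}$, which is in regime (V). Together with $\rho_n\ge-O(\log n)$ from (3), this gives $\rho_n=o(n)$.

Now suppose that $\rho_n=o(n)$ on $\mathcal O$. For an infinite set $\mathcal N$ of block lengths, put
$$
\mathcal F_j=\{p\in\mathcal O:\ n\Delta_n(p,q)\le j\ \text{ for all }n\in\mathcal N\}.
$$
This set is closed in $\mathcal O$. Suppose that it contains an entropy arc. Use (9) with $t=T/\sqrt n$ for a constant $T$, and with a function satisfying $\psi(0)=0$ and $\psi'(0)=1$.

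By Proposition 1, $Y=T[L/n-H(p_\theta)]/v_\theta$ tends to 0 in probability for each $\theta$. Bounded convergence along $\mathcal N$ gives $j/T^2\ge1-c/T$, which is false for large $T$. Every $\mathcal F_j$ is therefore nowhere dense, and $\sup_{n\in\mathcal N}n\Delta_n=\infty$ outside a meagre subset of $\mathcal O$.

Taking $\mathcal N=\mathbb N$ proves the second assertion. If $n\delta_n\not\to\infty$, choose $\mathcal N$ on which $n\delta_n$ is bounded, take $q$ uniform, and let $\mathcal O=\mathcal P^\circ$. Universal admissibility would make $\sup_{n\in\mathcal N}n\Delta_n$ finite on all of $\mathcal O$, contrary to Baire's theorem. ∎

### E. Proof of Theorem 5

*Sufficiency:* Put $\eta_n=2^{-\lfloor(\log n)/4\rfloor}$ and use the deterministic rule
$$
\tilde L=b_n+\big\lceil n\eta_n\lceil H(\hat P)/\eta_n\rceil\big\rceil .\tag{11}
$$
Its redundancy is $O(n^{3/4})$. For fixed $p$, on $\mathcal E_n$ we have $|H(\hat P)-H(p)|=O(n^{-2/5})=o(\eta_n)$. Thus $\tilde L$ takes at most two values on $\mathcal E_n$ for large $n$. Step (a) of (7) and Proposition 2 give $\limsup\Delta_n\le\ln2$ whenever $H(p)<H(q)$.

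*Necessity:* Suppose that some $\delta\le\ln2$ is admissible, and take $q$ uniform. Since $L$ is a function of $\mathbf X$ and also of $C$, its entropy in nats is at most $\Delta_n$. By Baire's theorem there is a ball $\mathcal O\subset\mathcal P^\circ$ throughout which this entropy is at most $\ln2$, for all $n$ beyond a common $n_0$.

Choose three sources in $\mathcal O$ with different entropies. At each of them $L/n\to H(p)$ in probability, so $L$ takes at least three values for large $n$. All these values have positive probability under every $p\in\mathcal O$, because $p$ has full support.

A law with at least three atoms, none of them larger than $1/2$, has entropy greater than $\ln2$. Hence each $p\in\mathcal O$ has a unique length $\ell_n(p)$ of probability greater than $1/2$. By continuity, $\ell_n$ is locally constant, and so it is constant on $\mathcal O$. But $\ell_n(p)/n\to H(p)$ at each of the three sources, a contradiction. ∎

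**Remark 1.** Suppose that $p\in\mathcal P^\circ$ is known and $H(p)<H(q)$. Take $\tilde L=b_n+\lceil nH(p)+c\sqrt{n\ln n}\rceil$ when $n|H(\hat P)-H(p)|\le c\sqrt{n\ln n}$, and $\tilde L=b_n+\lceil nH(\hat P)\rceil$ otherwise. For large $c$, the second case has probability $O(n^{-2})$ by (1). Proposition 2 gives $\Delta_n=o(1/n)$ and $\rho_n=O(\sqrt{n\log n})$.

**Remark 2.** By the Borel–Cantelli lemma, almost every real number is at distance at least $2^{-j}/j^2$ from $2^{-j}\mathbb Z$ for all large $j$. The same holds for $H(p)$ at almost every $p$, since $H$ has no critical point in $\mathcal P^\circ$. For such $p$, the length (11) is constant on $\mathcal E_n$ for large $n$. If also $H(p)<H(q)$, then $\Delta_n=o(1/n)$ and $\rho_n=O(n^{3/4})$. For $\delta_n=n^{-3/4}$, the bound of Theorem 3 has order $n^{7/8}$. Its exceptional set thus contains almost every $p$ with $H(p)<H(q)$.

## V. Conclusions

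For memoryless sources and keys with $H(X)<H(K)$, adapting the rate to every source is compatible with a leakage bound exactly when that bound is asymptotically larger than $1/n$. Compression followed by additive padding drawn from the key attains the optimal leading term of the redundancy. The optimality holds for almost every source at constant leakage, and outside a meagre set in regime (V). In the latter regime the padding is a smoothed form of a squared Airy density.

We have not found a closed form for $\Gamma(\delta)$ at finite $\delta$. The rate penalty at leakage of order $1/n$ and the extension to sources with memory also remain open.

## Appendix

### A. Proof of Proposition 1

Given the key and $\hat P=P$, the ciphertext is uniform on $|T_P|$ strings. Fewer than $2^{m+1}$ strings have length at most $m$. By (1),
$$
\Pr\{N\le-s\}\le\min\{1,\,2(n+1)^d2^{-s}\}.
$$
Integration over $s\ge0$ gives $\mathrm EN^-=O(\log n)$.

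Next,
$$
0\le nH(p)-n\mathrm EH(\hat P)\le d\log(n+1).
$$
The first inequality is concavity. The second follows by describing $\mathbf X$ through its type and its position in the type class. Thus $\mathrm EN=\rho_n+O(\log n)$, which completes (3).

For $p$ in a compact subset of $\mathcal P^\circ$ and arbitrary $P$, we have $|H(P)-H(p)|=O(\|P-p\|)$. Hence (1) and (3) give (4). The last assertion follows from $\mathrm E|L-nH(p)|=\rho_n+O(\sqrt n)$. ∎

### B. Proof of Lemma 2

For $f\ge0$ and $g>0$ put $\phi(f,g)=f\ln(f/g)-f+g$. Then $0\le\phi(f,g)\le(f-g)^2/g$. Fix $\tau>0$, and define
$$
\omega(y)=\frac1{1+y^2},\qquad g_t=u^2+\tau t^2\omega,\qquad u_{t,a,b}(y)=\frac1{\sqrt{1+tb}}\,u\Big(\frac{y-ta}{1+tb}\Big),
$$
$$
J_t(a,b)=t^{-2}\int\phi(u_{t,a,b}^2,\,g_t)\,dy .
$$
Given $(\alpha_n,\beta_n)=(a,b)$, the output has density $u_{t_n,a,b}^2$. For random $f$, the function $g\mapsto\mathrm E\phi(f,g)$ is smallest at $g=\mathrm Ef$. The mutual information in the lemma is therefore at most $t_n^2\,\mathrm EJ_{t_n}(\alpha_n,\beta_n)$.

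Let $t\le1$ and $|tb|\le1/2$, and put $w=u_{t,a,b}-u$. With $c$ depending only on $u$, we have $|w|\le ct(|a|+|b|)$. Moreover, $w$ vanishes outside a set of measure at most $c$ contained in $\{|y|\le c+|a|\}$. Since $u_{t,a,b}^2-g_t=2uw+w^2-\tau t^2\omega$,
$$
\phi(u_{t,a,b}^2,g_t)\le12w^2+\frac{3w^4}{\tau t^2\omega}+3\tau t^2\omega .\tag{12}
$$
In particular, $J_t(a,b)\le c_\tau(1+|a|+|b|)^6$.

Now let $t\to0$, $a\to a_0$ and $b\to0$. Then $w/t\to-a_0u'$ pointwise. Where $u>0$, the integrand $t^{-2}\phi$ tends to $2a_0^2u'^2$. Where $u=0$ we also have $u'=0$, so the integrand tends to $\tau\omega$. By (12) and dominated convergence,
$$
\lim J_t(a,b)\le2a_0^2\int u'^2+\pi\tau .
$$
By Skorokhod's representation we may assume that $(\alpha_n,\beta_n)$ converges almost surely. The bound on the eighth moments makes $J_{t_n}(\alpha_n,\beta_n)$ uniformly integrable. Take expectations and let $\tau\to0$. ∎

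### C. Proof of Lemma 3

First let $\Theta$ be uniform on the whole simplex, and write $\mathrm E_0$ for the corresponding expectation. Given $\hat P=P_n$, the variable $\Theta$ is Dirichlet with parameters $nP_n(x)+1$. It is thus a vector of independent gamma variables divided by their sum.

If $P_n\to p\in\mathcal P^\circ$, the central limit theorem and the delta method show that $\sqrt n(\Theta-P_n)$ is asymptotically normal, with mean zero and covariance $\operatorname{diag}(p)-pp^{\mathsf T}$. Hence the conditional law of $G_n$ tends to that of $G$. Put $\bar g=g-\mathrm Eg(G)$. Since $\hat P\to\Theta\in\mathcal P^\circ$ almost surely,
$$
\mathrm E_0[\bar g(G_n)\mid\hat P]\to0\quad\text{in }L^1.\tag{13}
$$

The law in the lemma is obtained by conditioning on $\Theta\in A$. It therefore suffices to show that
$$
\mathrm E_0[\mathbf 1_A(\Theta)\,\bar g(G_n)\,w_n(\hat P)]\to0
$$
for all functions $w_n$ with $|w_n|\le1$. Replace $\mathbf 1_A$ by a continuous function $f$. The error is at most $\|\bar g\|_\infty\|f-\mathbf 1_A\|_1$, which can be made arbitrarily small. Then replace $f(\Theta)$ by $f(\hat P)$, with error $o(1)$. The remaining expectation tends to zero by (13). ∎

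### D. Proof of Lemma 4

Put $\zeta'=\zeta-\varepsilon/2$. On $[-\varepsilon/4,\infty)$ the function
$$
\psi_0(y)=-2\,\mathrm{Ai}'(y-\zeta')/\mathrm{Ai}(y-\zeta')
$$
is smooth. The equation $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ gives
$$
\psi_0'-\tfrac12\psi_0^2=2(\zeta'-y).
$$
The standard expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ shows that $\psi_0\to\infty$ and $\psi_0'\to0$ as $y\to\infty$.

Choose $y_0>0$ such that $|\psi_0'|\le\varepsilon$ on $[y_0,\infty)$. Let $\chi$ be a $C^1$ function that is the identity on a symmetric interval containing $\psi_0([-\varepsilon/4,y_0])$, with $\chi'$ compactly supported and $0\le\chi'\le1$. Put $\psi=\chi\circ\psi_0$. Then $|\psi|\le|\psi_0|$ and $\psi'\ge\psi_0'-\varepsilon$. Hence
$$
\psi'-\tfrac12\psi^2\ge2(\zeta-\varepsilon)-2y\qquad(y\ge-\varepsilon/4).
$$
Extend $\psi$ to the left as a $C^1$ function that is eventually constant. Since $\psi'-\psi^2/2$ is bounded, a large enough $B$ gives the required inequality for $y<-\varepsilon/4$. ∎

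### E. Proofs of Lemma 1 and Property 1

*Lemma 1 b):* We use the extremal function of [15]. Let $u_0$ be the positive multiple of $\mathrm{Ai}(z-\zeta)$ on $[0,\infty)$ with $\int u_0^2=1$. Then $u_0(0)=0$ and $u_0''=(z-\zeta)u_0$.

Put $J=\int u_0'^2$ and $m=\int zu_0^2$. Multiplying the equation by $u_0$ and integrating gives $J=\zeta-m$. Multiplying by $2zu_0'$ gives $J=2m-\zeta$. Thus $J=\zeta/3$, $m=2\zeta/3$ and $2Jm^2=\kappa$.

Extend $u_0$ by zero, shift it slightly to the right, cut off its tail, mollify and normalize. This gives members of $\mathcal U$ whose two integrals are arbitrarily close to $J$ and $m$. The dilation $u\mapsto s^{-1/2}u(\cdot/s)$ preserves $2Jm^2$. Choose $s$ so that $2\int u'^2$ is just below 1.

*Bounds and Continuity of $\Gamma$:* Write $\operatorname{Ent}F=\mathrm E[F\ln F]-\mathrm EF\ln\mathrm EF$. The Gaussian logarithmic Sobolev inequality [18] states that $\operatorname{Ent}[f(G)^2]\le2\mathrm E[f'(G)^2]$. If $Z$ has density $u^2$ with $u\in\mathcal U$, it gives
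$$
I(G;G+Z)=\int\operatorname{Ent}[u(y-G)^2]\,dy\le2\int u'^2 .
$$
Dilating the function of Lemma 1 b) by $s=\delta^{-1/2}$, we obtain $\Gamma(\delta)\le\sqrt{\kappa/\delta}$.

Monotonicity is clear. Mutual information is convex in the channel, and the mean is linear in the law of $Z$. Hence $\Gamma$ is convex and, being finite, continuous.

For the lower bound, let $Z$ be feasible with finite mean. The entropy power inequality and the maximum entropy property of the exponential law [16] give
$$
e^{2h(G+Z)}\ge2\pi e+e^{2h(Z)},\qquad e^{h(Z)}\le e\,\mathrm EZ .
$$
Since $I(G;G+Z)=h(G+Z)-h(Z)$, we get $e^{2\delta}\ge1+2\pi/(e(\mathrm EZ)^2)$.

*The Limit as $\delta\to0$:* Let $Z$ be feasible with finite mean, let $Y=t(G+Z)$, and take $\psi$ from Lemma 4. Then
$$
\frac\delta{t^2}\overset{(a)}\ge\frac1t\mathrm E[G\psi(Y)]-\frac12\mathrm E[\psi(Y)^2]\overset{(b)}=\mathrm E\big[\psi'(Y)-\tfrac12\psi(Y)^2\big]\overset{(c)}\ge2(\zeta-\varepsilon)-2t\,\mathrm EZ-Bt .
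$$
Step (a) is (2) with $F=tG\psi(Y)$. Step (b) is Gaussian integration by parts. Step (c) follows from Lemma 4 and $\mathrm EY^-\le t$.

Take $t=\lambda\sqrt\delta$ with $\lambda=(2\zeta/3)^{-1/2}$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\liminf\sqrt\delta\,\Gamma(\delta)\ge\sqrt\kappa$. This completes Property 1.

*Lemma 1 a):* By the continuity of $\Gamma$, there are $\delta'<\delta$ and $Z\ge0$ with $I(G;G+Z)\le\delta'$ and $\mathrm EZ<\Gamma(\delta)+\varepsilon$. Let $Z_b$ have the law of $Z$ given $Z\le b$, so that $\mathrm EZ_b\le\mathrm EZ$. Conditioning on the indicator of $\{Z\le b\}$ raises mutual information by at most the entropy of that indicator. Therefore
$$
\Pr\{Z\le b\}\,I(G;G+Z_b)\le\delta'+o(1)\qquad(b\to\infty).
$$
For large $b$, the variable $Z_b$ has the required properties. ∎
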